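# From a Private State to a Private History

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming algorithm is *pan-private* if it remains differentially private when an intruder reads its memory once. It is private *under continual observation* if it can safely publish an answer after every event. The two guarantees have been regarded as independent since their introduction. We show that, for pure event-level privacy, they are not.

If the current value of a statistic with polynomial range can be computed pan-privately, then all $T$ of its successive values can be published together, with twice the error and a loss of $T^{o(1)}$ in the privacy parameter. The statistic need not be linear, monotone, or computable in small space. If the algorithm stays accurate when the intruder chooses the rest of the stream, then the values can be published as the events arrive, at an optimal logarithmic cost.

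The guarantees cannot always be had *at once*, however. We give a problem that admits each with constant $\varepsilon$, but requires $\varepsilon=\Omega(T/\log T)$ for both.

## 1. INTRODUCTION

Differential privacy [11] limits how much a computation can reveal about one person's data. When the data arrive over time, there are two places where they may be revealed. Consider a clinic that tracks a statistic of its patients' visits. The clinic may post the statistic every hour, and then the whole sequence of postings must be private. Or it may post only once, but fear that its computer will be seized on some unknown day, and then its memory must be private.

The first requirement is privacy under continual observation [12, 8]. The second is pan-privacy [13]. Dwork, Naor, Pitassi and Rothblum [12] study the two together and describe them as generally independent. Later work likewise calls them orthogonal [19].

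**The Question.** One direction of this independence is well founded. Selecting the largest of $d$ attribute means takes $\Omega(\sqrt d)$ samples under pan-privacy [9], while $O(\log d)$ suffice for a curator who stores the data and answers at the end.

The evidence in the other direction is modular incidence counting, which has a pan-private algorithm but no accurate algorithm under continual observation [12]. That example concerns *user-level* privacy, and it depends on one person acting many times. We ask what happens for *event-level* privacy, where a single event is protected:

> If a statistic can be kept in a private memory, can its whole history be published?

It is not apparent that a private memory helps. A pan-private counter stores the count plus one noise value, and two consecutive readings of this memory expose an event. Running a separate copy for each time period multiplies the privacy loss by $T$. Ordinary one-shot privacy is certainly insufficient: Jain, Raskhodnikova, Sivakumar and Smith [19] give statistics that are easy to release once and require polynomially larger error over a stream. Their reductions fix the stream in advance, so they apply even to a mechanism that sees all the events before publishing anything.

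**Earlier Transformations.** Known ways of avoiding a polynomial loss rely on the structure of the statistic. Tree-based counters [12, 8] decompose it over time intervals, following Bentley and Saxe [5]. The general transformation of [12] requires that it change substantially only a few times. The transformations of Fichtenberger, Henzinger and Ost [14] and of Gogate, Tomashevsky and Zhou [16] require monotonicity.

The closest implication we know of starts from a much stronger hypothesis. Pure pan-privacy against *two* unannounced intrusions is equivalent to sequentially interactive local privacy [1], where the entire transcript may be published. In that model even counting has error $\Omega(\sqrt T)$ [12]. We assume privacy against just one intrusion.

## 2. OVERVIEW OF OUR RESULTS

**Private State → Private History.** Every one-shot pan-private algorithm yields a private mechanism that releases the answers at all $T$ time periods (Theorem 4.1 and Corollary 4.2). When the range is polynomial relative to the error, the error doubles and the privacy parameter grows by a factor $2^{O(\sqrt{\log T})}$. The main new idea is an information bound: changing an event adds at most $\varepsilon$ to the information in the memory, and every surprising answer uses some of that information up.

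**Publishing Online.** The preceding mechanism is *offline*, meaning that it reads the stream before publishing. We obtain an online mechanism if the given algorithm remains accurate when the intruder chooses the remaining events (Theorem 5.1). The loss is logarithmic in both privacy and accuracy, and the product of the two losses is optimal. We also obtain an online mechanism from any pan-private algorithm, with accuracy for independent events drawn from known distributions (Theorem 5.2).

**A Negative Result.** Some problems have a pan-private algorithm and a continual observation algorithm, but no useful algorithm that is both (Theorem 6.1). Thus the transformation of [12], which preserves pan-privacy, has no extension to all statistics.

**What Remains Open.** For algorithms that are accurate only on streams fixed in advance, our worst-case conclusion is offline. We do not know whether it can be made online, and the two models can differ [10]. Our results concern pure differential privacy, and the transformations are not computationally efficient.

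## 3. DEFINITIONS AND TOOLS

### 3.1 Streams and Privacy

Fix a finite alphabet $X$ and a horizon $T\ge2$. We write $x_{\le t}$ for a prefix of a stream $x$, $x_{(s,t]}$ for its events at times $s+1,\dots,t$, and $d$ for Hamming distance. Strings of equal length are *adjacent* if their distance is 1. The logarithm $\log$ is to base 2.

A mechanism is *$\varepsilon$-private* if its output distributions $p,p'$ on adjacent inputs satisfy $p\le e^\varepsilon p'$. At distance $D$ the factor is then $e^{\varepsilon D}$. We use two standard constructions. Adding noise $\mathrm{Lap}(1/\varepsilon)$ to a quantity of sensitivity 1 is $\varepsilon$-private [11]. Sampling in proportion to weights that change by a factor of at most $e^\lambda$ between adjacent inputs is $2\lambda$-private [21].

A streaming algorithm **Alg** starts in a random state. On reading $a$ at time $t$, it updates the state by a Markov kernel $P_{t,a}$. The state space may be of any size. We write $\mu_u$ for the distribution of the state after the prefix $u$. A *one-shot* algorithm is stopped at a time it does not know in advance, and then computes one output from its state.

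DEFINITION 3.1. *A one-shot algorithm is* $\varepsilon$-pan-private *if, for every intrusion time and stopping time, the pair (state at the intrusion, output) is $\varepsilon$-private.*

*An algorithm that produces an output at every step is* $\varepsilon$-private under continual observation *if its output sequence is $\varepsilon$-private. It is* $\varepsilon$-pan-private under continual observation *if this sequence is $\varepsilon$-private jointly with the state at any one time.*

Our positive results use only the following consequence of pan-privacy:

$$\mu_u\le e^\varepsilon\mu_{u'}\qquad\text{for all adjacent prefixes }u,u'.\tag{1}$$

A *statistic* is a real function $f$ on prefixes. **Alg** is *$(\alpha,\beta)$-accurate* for $f$ if, when stopped after any fixed prefix $u$, it outputs a value within $\alpha$ of $f(u)$ with probability at least $1-\beta$.

### 3.2 Information

Relative entropy and mutual information are measured in nats. We use four standard facts.

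* **(I1)** Suppose $x$ takes finitely many values, and $S$ has conditional distribution $p_x$ and marginal distribution $\nu$. For every distribution $q$, we have $\mathbb E\,\mathrm{KL}(p_x\|q)=I(x;S)+\mathrm{KL}(\nu\|q)$.
* **(I2)** For every Markov kernel $P$, we have $\mathrm{KL}(pP\|qP)\le\mathrm{KL}(p\|q)$.
* **(I3)** If $q\le e^\varepsilon q'$, then $\mathrm{KL}(p\|q')\le\mathrm{KL}(p\|q)+\varepsilon$.
* **(I4)** If $g$ takes values in $[0,1]$, then $\mathrm{KL}(p\|q)\ge2(\mathbb E_pg-\mathbb E_qg)^2$.

## 4. RELEASING THE WHOLE HISTORY

A *test* consists of a time $t$ and a measurable function $g$ from states to $[0,1]$. Fix tests $(t_1,g_1),\dots,(t_N,g_N)$ with $t_1\le\dots\le t_N$. The *history* of a stream $x$ is the vector $F(x)$ given by

$$F_i(x)=\mathbb E\big[g_i(\text{state of }\mathbf{Alg}\text{ after }x_{\le t_i})\big].$$

All norms in this section are maximum norms.

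THEOREM 4.1. *Let* **Alg** *satisfy (1) with $\varepsilon\le1$, and let $\xi,\beta\in(0,1/2]$. There is an $\varepsilon'$-private mechanism that, on every $x\in X^T$, outputs a vector within $\xi$ of $F(x)$ with probability at least $1-\beta$, where*

$$\varepsilon'=\varepsilon\cdot 2^{O(\sqrt{\log T})}\cdot\frac{\ln(3N/\beta)}{\xi^3}.$$

The bound does not depend on the size of the alphabet or of the memory. Before proving it, we apply it to statistics.

COROLLARY 4.2. *Let $f$ take values in $[0,W\alpha]$ for a positive integer $W$. Suppose $f$ has an $(\alpha,1/3)$-accurate, $\varepsilon$-pan-private one-shot algorithm, with $\varepsilon\le1$. Then all of $f(x_{\le1}),\dots,f(x_{\le T})$ can be released to within $2\alpha$, with probability at least $1-\beta$ and privacy parameter $\varepsilon\cdot2^{O(\sqrt{\log T})}\ln(3W/\beta)$.*

PROOF. For $t\le T$ and $1\le j\le W$, let $g_{t,j}(\sigma)$ be the probability that **Alg**, stopped at time $t$ in state $\sigma$, outputs at least $j\alpha$. The expectation of this test is at least $2/3$ if $j\alpha\le f(x_{\le t})-\alpha$. It is at most $1/3$ if $j\alpha>f(x_{\le t})+\alpha$.

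Apply Theorem 4.1 with $\xi=1/8$. For each $t$, report the largest $j\alpha$ whose estimate exceeds $1/2$, or 0 if there is none. When all estimates are accurate, the report is within $2\alpha$ of $f(x_{\le t})$. □

### 4.1 Nearby Streams Have Few Histories

The usual packing argument limits the number of nearby streams that can be distinguished from the state at *one* time. We need to limit the number that can be distinguished over *all* times, although the states at different times are not jointly private.

The key observation is that a mixture of the distributions $\mu_u$ still hides the next event. This lets us follow the information in the memory from one step to the next.

Fix a stream $x^0$. For a distribution $\pi$ on streams, draw $x\sim\pi$ and $S_t\sim\mu_{x_{\le t}}$, and define

$$\Phi_t(\pi)=I(x;S_t)-\varepsilon\,\mathbb E\,d(x_{\le t},x^0_{\le t}).$$

LEMMA 4.3. *For every $\pi$, we have $0=\Phi_0(\pi)\ge\Phi_1(\pi)\ge\dots\ge\Phi_T(\pi)$.*

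PROOF. The initial state is independent of $x$, so $\Phi_0(\pi)=0$. Fix $t\ge1$ and let $\nu=\mathbb E\,\mu_{x_{\le t-1}}$. Averaging (1) over prefixes gives

$$\nu P_{t,a}\le e^\varepsilon\,\nu P_{t,a'}\qquad\text{for all }a,a'\in X.$$

Applying (I1), (I3) and (I2) in turn,

$$\begin{aligned}
I(x;S_t)&\le\mathbb E\,\mathrm{KL}\big(\mu_{x_{\le t-1}}P_{t,x_t}\,\big\|\,\nu P_{t,x^0_t}\big)\\
&\le\mathbb E\,\mathrm{KL}\big(\mu_{x_{\le t-1}}P_{t,x_t}\,\big\|\,\nu P_{t,x_t}\big)+\varepsilon\Pr[x_t\ne x^0_t]\\
&\le I(x;S_{t-1})+\varepsilon\Pr[x_t\ne x^0_t].
\end{aligned}$$

This says that $\Phi_t(\pi)\le\Phi_{t-1}(\pi)$. □

We now use $\Phi$ to predict the history of an unknown stream near $x^0$. The argument follows the pattern of Littlestone's mistake bound [20]. Relative entropy plays a similar role in private multiplicative weights [17], and mutual information is used to bound pan-private testing in [1].

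LEMMA 4.4. *Let $\gamma>0$ and $\kappa=\varepsilon\ln(2N+1)/\gamma^2$. For every $x^0$ and integer $D\ge0$, the ball $B=\{x:d(x,x^0)\le D\}$ can be partitioned into at most $e^{\kappa D}$ parts, on each of which $F$ stays within $\gamma$ of a fixed vector.*

PROOF. For nonempty $V\subseteq B$, let $\Phi_t(V)$ be the maximum of $\Phi_t(\pi)$ over distributions supported on $V$. This quantity lies in $[-\varepsilon D,0]$, and it cannot increase when $t$ grows or $V$ shrinks.

Given $V$ and a test $i$, fix a maximizer $\pi$ for $\Phi_{t_i}(V)$, and call $\theta=\mathbb E_\pi F_i$ the *prediction*. Put

$$V^+=\{x\in V:F_i(x)>\theta+\gamma\},\qquad V^-=\{x\in V:F_i(x)<\theta-\gamma\}.$$

We claim that each of these sets, if nonempty, satisfies

$$\Phi_{t_i}(V^\pm)\le\Phi_{t_i}(V)-\gamma^2.\tag{2}$$

Let $\pi'$ be a maximizer for $V^\pm$. Let $\nu,\nu'$ be the distributions of $S_{t_i}$ under $\pi,\pi'$, and let $\bar\nu$ be their average. The expectations of $g_i$ under $\nu$ and $\nu'$ differ by at least $\gamma$. By (I4), both $\mathrm{KL}(\nu\|\bar\nu)$ and $\mathrm{KL}(\nu'\|\bar\nu)$ are at least $\gamma^2/2$. Applying (I1) to each of $\pi$ and $\pi'$ with $q=\bar\nu$ gives

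$$\Phi_{t_i}(V)\ge\Phi_{t_i}\Big(\frac{\pi+\pi'}2\Big)\ge\frac{\Phi_{t_i}(V)+\Phi_{t_i}(V^\pm)}2+\frac{\gamma^2}2,$$

which is (2).

Now take any $x\in B$. Start with $V=B$ and go through the tests in order. If $x\in V^\pm$ at test $i$, record $(i,\pm)$ and replace $V$ by $V^\pm$. Then repeat the *same* test with the new prediction, and move on only when the prediction is within $\gamma$ of $F_i(x)$.

The set $V$ always contains $x$. By (2), at most $k=\lfloor\varepsilon D/\gamma^2\rfloor$ records are made in all. The list of records determines the final prediction for every test, and there are at most $(2N+1)^k\le e^{\kappa D}$ lists. Partition $B$ according to the list. □

### 4.2 From Few Histories to a Mechanism

We would like to list the histories of streams near $x$ and sample one, favoring the closer streams. The obstacle is that the list in Lemma 4.4 depends on the center of the ball. A single global list is safe to use, but it may contain a huge number of slightly different approximations to the same history.

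We therefore start with a global list and reweight it in rounds. This part of the proof does not use streaming. Each round combines ball growing [3] with a maximum of distributions discounted by distance. Such envelopes appear in private extension [7], in the inverse sensitivity mechanism [2], and most directly in Fitzsimons's query release mechanism [15].

Apply Lemma 4.4 with $D=T$, and let $O$ be the resulting set of at most $e^{\kappa T}$ vectors.

DEFINITION 4.1. *A function $w:O\times X^T\to[0,\infty)$ is a* $(\lambda,K,r)$-weighting *if, for all $o,x,x'$:*

1. $w(o,x)\le e^{\lambda d(x,x')}\,w(o,x')$;
2. $\sum_o w(o,x)\le e^K$;
3. $\sum_{o:\|o-F(x)\|\le r}w(o,x)\ge1$.

The constant function 1 is a $(0,\kappa T,\gamma)$-weighting. Our aim is to make $K$ small.

LEMMA 4.5. *Let $L\ge2$ be an integer. If a $(\lambda,K,r)$-weighting exists, then so does a $(\lambda',K',r')$-weighting with*

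$$\lambda'=2\lambda+\kappa,\qquad K'=K/L+\ln(L(T+1)),\qquad r'=r+2\gamma L.$$

PROOF. Let $M_x(\rho)=\sum_{o:\|o-F(x)\|\le\rho}w(o,x)$. This lies in $[1,e^K]$ for $\rho\ge r$. Hence some $\rho_x\in\{r+2\gamma j:0\le j<L\}$ satisfies

$$M_x(\rho_x+2\gamma)\le e^{K/L}M_x(\rho_x).\tag{3}$$

Define a probability distribution $p_x$ and new weights $w'$ by

$$p_x(o)=\frac{w(o,x)\,\mathbf 1[\|o-F(x)\|\le\rho_x]}{M_x(\rho_x)},\qquad w'(o,x)=\max_{y\in X^T}e^{-\lambda'd(x,y)}p_y(o).$$

Condition 1 follows from the triangle inequality. Condition 3 follows from $w'(o,x)\ge p_x(o)$.

For Condition 2, fix $x$. Classify the streams $y$ by three things: the distance $D=d(x,y)$, the part containing $y$ in the partition of the radius-$D$ ball around $x$, and the radius $\rho_y$. There are at most $Le^{\kappa D}$ classes at distance $D$.

Consider a class with radius $\rho$, and let $z$ be a member minimizing $M_z(\rho)$. Every member $y$ has $d(y,z)\le2D$ and $\|F(y)-F(z)\|\le2\gamma$. Therefore

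$$p_y(o)\le e^{2\lambda D}\,\frac{w(o,z)\,\mathbf 1[\|o-F(z)\|\le\rho+2\gamma]}{M_z(\rho)}.$$

The right side does not depend on $y$, and by (3) its sum over $o$ is at most $e^{2\lambda D+K/L}$. Adding over all classes,

$$\sum_o w'(o,x)\le\sum_{D=0}^T Le^{\kappa D}\,e^{-\lambda'D}\,e^{2\lambda D+K/L}=L(T+1)e^{K/L}.\qquad\square$$

PROOF OF THEOREM 4.1. Set $J=\lceil\sqrt{\log T}\rceil$, $L=2^J$ and $\gamma=\xi/(6LJ)$. Apply Lemma 4.5 $J$ times, starting from the constant weighting. Since $L^J\ge T$, we obtain a $(\lambda,K,\xi/2)$-weighting $w$ with

$$\lambda=L\kappa,\qquad K=\kappa+2\ln(L(T+1)).$$

Let $c=2(K+\ln(1/\beta))/\xi$. The mechanism outputs $o\in O$ with probability proportional to $w(o,x)\,e^{-c\|o-F(x)\|}$.

*Accuracy.* Vectors within $\xi/2$ of $F(x)$ have total weight at least $e^{-c\xi/2}$. Vectors farther than $\xi$ have total weight at most $e^{K-c\xi}$. The failure probability is thus at most $e^{K-c\xi/2}=\beta$.

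*Privacy.* By (1), adjacent streams satisfy $\|F(x)-F(x')\|\le1-e^{-\varepsilon}\le\varepsilon$. The mechanism is therefore $2(\lambda+c\varepsilon)$-private. Substituting $\kappa=36L^2J^2\varepsilon\ln(2N+1)/\xi^2$ and using $\varepsilon\le1$ gives

$$2(\lambda+c\varepsilon)=O\big(\varepsilon L^3J^2\ln(3N/\beta)/\xi^3\big).$$

Finally, $L^3J^2=2^{O(\sqrt{\log T})}$. □

## 5. AN ONLINE TRANSFORMATION

An intruder who has read the memory may also influence the later events. In this section we show that an algorithm which stays accurate in that situation can be converted to publish online.

DEFINITION 5.1. **Alg** *is* $(\alpha,\beta)$-robust *for $f$ if the following holds for every prefix $u$ and every intruder. The intruder sees the state after $u$ and chooses a continuation $y$, possibly empty, with $|uy|\le T$. When* **Alg** *reads $y$ and is stopped, its output is within $\alpha$ of $f(uy)$ with overall probability at least $1-\beta$.*

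We first give some intuition. A tree-based counter summarizes each dyadic interval separately and adds the summaries. For a general statistic there is no way to combine summaries, since the effect of an interval depends on what preceded it. We could instead resume **Alg** from a published state, but its noise would then be known and might no longer protect later events.

Our solution is to turn each state into a *synthetic prefix*, in the spirit of synthetic databases [6]. A synthetic prefix is a legal input, so we can run **Alg** on it with fresh noise. The dyadic schedule of [5] ensures that each event is used only a few times, and that each answer passes through only a few substitutions.

For a state $\sigma$ at time $t$, let $\mathrm{med}(\sigma,y)$ be the least median of the output obtained by continuing from $\sigma$ on $y$ and stopping. For $u\in X^t$, put

$$\mathrm{Err}(\sigma,u)=\max_{y:\,|y|\le T-t}\,|\mathrm{med}(\sigma,y)-f(uy)|.$$

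Let $h=\lfloor\log T\rfloor+1$, and let $t^-$ be $t$ minus the largest power of two dividing $t$.

> **Transformation for Alg**
>
> **Initialization.** Let $z_0$ be the empty string.
>
> **Processing.** At time $t=1,\dots,T$:
>
> 1. Run **Alg** from the beginning, with fresh coins, on $u_t=z_{t^-}\,x_{(t^-,t]}$. Let $\sigma_t$ be the resulting state.
> 2. Let $z_t$ be the lexicographically first minimizer of $\mathrm{Err}(\sigma_t,\cdot)$ over $X^t$.
> 3. Output $f(z_t)$.

**Figure 1: The Synthetic Prefix Transformation**

THEOREM 5.1. *If* **Alg** *satisfies (1), then the algorithm of Figure 1 is $h\varepsilon$-private under continual observation. Moreover:*

*(a) If* **Alg** *is $(\alpha,\beta)$-robust, then all errors are at most $2h\alpha$ with probability at least $1-2T\beta$.*

*(b) If* **Alg** *is $(s\alpha,e^{-s})$-robust for every $s\ge0$, then for every $\beta\in(0,1)$, all errors are at most $4\alpha(h\ln3+\ln(T/\beta))$ with probability at least $1-\beta$.*

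*These guarantees hold even if each event is chosen after seeing the earlier outputs.*

PROOF. *Accuracy.* For prefixes of equal length, let $\Delta(u,v)=\max_y|f(uy)-f(vy)|$. This is a pseudometric, and appending the same events to $u$ and $v$ cannot increase it.

Write $E_t=\mathrm{Err}(\sigma_t,u_t)$. Step 2 gives $\mathrm{Err}(\sigma_t,z_t)\le E_t$, so $\Delta(z_t,u_t)\le2E_t$. Hence

$$\Delta(z_t,x_{\le t})\le2E_t+\Delta(z_{t^-},x_{\le t^-}).$$

The chain $t,t^-,(t^-)^-,\dots$ has at most $h$ positive terms. The error at time $t$ is at most twice the sum of the $E$'s along this chain.

Condition on everything that precedes Step 1 at time $t$. This fixes $u_t$. Consider the intruder who chooses a continuation attaining $\mathrm{Err}(\sigma_t,u_t)$. By the definition of a median, **Alg** then errs by at least $E_t$ with probability at least $1/2$, given $\sigma_t$. So $(\alpha,\beta)$-robustness implies $\Pr[E_t>\alpha]\le2\beta$, and a union bound proves (a).

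Under the hypothesis of (b), we have $\Pr[E_t>s\alpha]\le2e^{-s}$ for all $s$. Thus, still conditionally on the past,

$$\mathbb E\,e^{E_t/(2\alpha)}\le1+\int_0^\infty e^{-s/2}\,ds=3.$$

By Markov's inequality, the sum along a chain exceeds $2\alpha(h\ln3+\ln(T/\beta))$ with probability at most $\beta/T$. A union bound proves (b).

*Privacy.* We show that the whole sequence $z_1,\dots,z_T$ is private. Its probability is

$$\prod_t\Pr\big[z_t\mid z_{t^-},\,x_{(t^-,t]}\big].$$

Each position belongs to at most one interval $(t^-,t]$ of each length, and there are $h$ lengths. Changing one event therefore changes at most $h$ factors, each by a ratio of at most $e^\varepsilon$.

The same calculation covers an adaptive adversary who offers two alternative events at one step. Fixing its coins and the sequence $z_1,\dots,z_T$ fixes both streams. □

### 5.1 The Logarithmic Losses Are Necessary

Consider the one-shot counter that stores the count plus $\mathrm{Lap}(1/\varepsilon)$, and adds another $\mathrm{Lap}(1/\varepsilon)$ when stopped. It is $\varepsilon$-pan-private. Whatever the intruder does, the error is the sum of the two noise values. This exceeds $2s/\varepsilon$ in magnitude with probability $(1+s)e^{-2s}\le e^{-s}$.

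Applying Theorem 5.1(b) with parameter $\varepsilon/h$ gives an $\varepsilon$-private counter with expected maximum error $O(\log^2T/\varepsilon)$. Bairaktari, Dahl and Larsen [4] prove that, for fixed $\varepsilon\in(0,1)$, every $\varepsilon$-private counter has expected maximum error $\Omega(\log^2T)$; see also [18].

Consequently, for any transformation under the hypothesis of (b), the factors lost in privacy and in expected maximum error have product $\Omega(\log^2T)$. Figure 1 attains this bound for every statistic.

### 5.2 Independent Events

Robustness is unnecessary when the future of the stream carries no information about its past.

THEOREM 5.2. *Let* **Alg** *satisfy (1) and be $(\alpha,\beta)$-accurate, and fix a product distribution on $X^T$. There is an algorithm that is $h\varepsilon$-private under continual observation on all streams, and whose errors on a stream drawn from this distribution are all at most $2h\alpha$ with probability at least $1-2hT\beta$.*

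PROOF. Change Step 2 as follows. Draw $v$ from the posterior distribution of the block $x_{(t^-,t]}$ given $z_{t^-}$ and $\sigma_t$, and set $z_t=z_{t^-}v$. The privacy proof is unchanged.

Fix $t\le t'$ and let $y=x_{(t,t']}$. The pairs $(u_t,\sigma_t)$ and $(z_t,\sigma_t)$ have the same distribution, and both are independent of $y$. If **Alg** is continued from $\sigma_t$ on $y$, its output is therefore within $\alpha$ of both $f(u_ty)$ and $f(z_ty)$, except with probability $2\beta$. In that case

$$\big|f(z_t\,x_{(t,t']})-f(z_{t^-}\,x_{(t^-,t']})\big|\le2\alpha.$$

Sum this inequality along the chain starting at $t'$, and take a union bound over the at most $hT$ pairs $(t,t')$ used. □

## 6. THE TWO GUARANTEES TOGETHER

Our transformations keep raw events in memory. For statistics that change rarely, the transformation of [12] avoids this and preserves pan-privacy. We now show that this is impossible in general. We use a promise problem: privacy is required on all streams, and correctness only on *valid* ones.

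THEOREM 6.1. *Fix $\varepsilon\in(0,1]$. For infinitely many $T$, there is a problem with one-bit answers such that:*

*(a) an $\varepsilon$-pan-private one-shot algorithm is correct with probability at least $2/3$, whenever it is stopped;*

*(b) an algorithm that is $\varepsilon$-private under continual observation gives all answers correctly with probability at least $2/3$;*

*(c) any algorithm that is $\varepsilon'$-pan-private under continual observation, and gives all answers correctly with probability at least $2/3$, has $\varepsilon'=\Omega(T/\log T)$.*

**The Problem.** Let $\eta=\varepsilon/4$ and $m=\lceil20/\eta\rceil$. For a large integer $R$, let $b=\lfloor\eta R/6\rfloor-2$, and let $n$ be the least positive even integer with $80R\,e^{-\eta(n/2-1)}\le\eta$.

A *table* $A$ has $R$ rows $A_1,\dots,A_R\in\{0,1\}^b$. A *request* is a pair $(j,A)$ with $1\le j\le R$. An event is a table, a request, or a blank, so the alphabet is exponentially large. A valid stream has three phases:

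1. $mR$ copies of a table $A$;
2. $mn$ copies of a request $(j,A)$ for the same table;
3. $b$ blanks.

The answer at step $\ell$ of the third phase is the $\ell$th bit of $A_j$. Earlier answers are 0. Note that $T=\Theta(R)$, $b=\Theta(T)$ and $n=\Theta(\log T)$. Our algorithms treat any event of the wrong kind for its phase as a blank.

Intuitively, the first phase is long enough to pay for revealing one row, but not the table. The second phase is long enough to pay for revealing an index, but not a row. A pan-private algorithm can nevertheless acquire the row, by checking the requests against a noisy record of the first phase and then erasing that record. This is safe as long as nobody sees both the record and the whole row.

PROOF OF (b). At the end of the second phase, choose an index $j$ with probability proportional to $e^{\varepsilon c_j/2}$, where $c_j$ counts the requests with index $j$. Then choose $p\in\{0,1\}^b$ with probability proportional to $e^{\varepsilon c'_p/2}$, where $c'_p$ counts the first-phase tables whose $j$th row is $p$. Output the bits of $p$ in order.

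Each event enters only one of the two selections, so the algorithm is $\varepsilon$-private. On a valid stream it fails with probability at most $Re^{-\varepsilon mn/2}+2^be^{-\varepsilon mR/2}=o(1)$. □

For (a), split each of the first two phases into $m$ equal blocks. Run $m$ independent copies of the *unit* in Figure 2, giving the $i$th unit the $i$th block of each phase. To *commit* to $p$ means to erase everything in the unit except $p$ and to ignore all later events. Geometric noise $Z$ has $\Pr[Z=z]\propto e^{-\eta|z|}$ on the integers, so $\Pr[Z\ge u]\le e^{-\eta u}$ for $u\ge0$.

> **Unit**
>
> **Tables.** Choose a uniform index $j_0$. Keep a histogram of the $R$ incoming tables and a histogram of their $j_0$th rows. Initialize every cell of both with independent geometric noise.
>
> **End of the block.** Call a table *accepted* if its noisy count is at least $5R/6$.
>
> * With probability $1/40$, commit to a uniform string in $\{0,1\}^b$.
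> * With probability $1/40$, commit to a string with the largest count in the second histogram.
> * Otherwise, keep only the set of accepted tables, and draw an independent timer $\tau_e\ge1$ for every possible request $e$, with $\Pr[\tau_e=i]=q_i\propto e^{-\eta|i-n/2|}$.
>
> **Requests.** On $e=(j,A)$ with $A$ accepted, decrease the timer of $e$ by one. If it reaches zero, commit to $A_j$.

**Figure 2: One Unit of the Pan-Private Algorithm**

When stopped at step $\ell$ of the third phase, the algorithm counts the units committed to a string whose $\ell$th bit is 1. It adds $\mathrm{Lap}(1/\eta)$ and outputs 1 exactly when the result exceeds $m/2$. When stopped earlier, it outputs 0.

PROOF OF (a). *Accuracy.* On a valid stream, each unit commits to $A_j$ with probability at least $1-1/20-e^{-\eta R/6}-e^{-\eta n/2}\ge0.9$. By Hoeffding's inequality, at least $0.7m$ units do so, except with probability $e^{-0.08m}$. The Laplace noise has magnitude below $0.2m$, except with probability $e^{-4}$. Since $m\ge80$, the total failure probability is below $1/3$.

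*Privacy of one unit.* Changing a table affects at most four histogram cells, each by one. All later states are computed from the histograms and later events, so the state at any time is $4\eta$-private with respect to tables.

For requests, fix an arbitrary block of tables. Let $C(p)$ be the probability of committing to $p$ at the end of this block. We claim that every request $(j,A)$ satisfies

$$\Pr[A\text{ is accepted}]\le80R\cdot C(A_j).\tag{4}$$

If $A$ occurs at most $2R/3$ times, the left side is at most $e^{-\eta R/6}\le2^{-b}/4$, while $C(A_j)\ge2^{-b}/40$. Suppose instead that $A$ occurs more than $2R/3$ times. When $j_0=j$, the string $A_j$ leads the second histogram unless some noise value there has magnitude at least $R/6$. That has probability at most $2\cdot2^be^{-\eta R/6}\le1/2$. Hence $C(A_j)\ge1/(80R)$, and (4) holds in both cases.

Now let $x$ contain the request $e=(j,A)$ at a position where $x'$ has a blank, and consider the state at any time $t$. Condition on all the unit's coins except the initial value $\tau_e$. If the unit committed before the requests, or if $A$ is not accepted, the two states agree.

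Otherwise, let $t^*$ be the smaller of $t$ and the first time another timer would expire. This time is the same for both streams. Let $c$ and $c'$ count the occurrences of $e$ that the unit receives through time $t^*$ in $x$ and $x'$. The two states are the same function of $\max(\tau_e-c,0)$ and $\max(\tau_e-c',0)$, respectively, and the value 0 corresponds to commitment to $A_j$.

Only the case $c'=c-1$ needs attention. Consecutive probabilities $q_i$ are within a factor $e^\eta$, so the probabilities of each positive value are within this factor. For the value 0,

$$\Pr[\tau_e\le c-1]\le\Pr[\tau_e\le c]\le q_1+e^\eta\Pr[\tau_e\le c-1].$$

Remove the conditioning, and let $\mu,\mu'$ be the distributions of the unit's state on $x,x'$. We have shown that $\mu'\le e^\eta\mu$. We have also shown that $\mu\le e^\eta\mu'$, apart from an additional mass of at most $q_1\Pr[A\text{ is accepted}]$ on the state "committed to $A_j$."

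Since $q_1\le e^{-\eta(n/2-1)}$, inequality (4) bounds this mass by $\eta\,C(A_j)$. The distribution $\mu'$ gives that state probability at least $C(A_j)$. Hence $\mu\le(e^\eta+\eta)\mu'\le e^{2\eta}\mu'$. Replacing one request by another takes two such steps, so the unit's state is $4\eta$-private with respect to requests as well.

*Pan-privacy.* Each event is read by at most one unit. If the changed event precedes the intrusion, then the observed state is $4\eta$-private, and the output is computed from it and from unchanged events. If the changed event follows the intrusion, then the observed state has the same distribution on both streams. Given that state, all but one of the units can be coupled to evolve identically. The final count changes by at most one, so the output is $\eta$-private. Since $4\eta=\varepsilon$, this proves (a). □

### 6.1 Lower Bound for the Combination

PROOF OF (c). Let $\sigma$ be the state at the end of the first phase. Let $Q_\sigma(p)$ be the probability that the third-phase outputs spell $p$ when the algorithm continues from $\sigma$ on blanks alone. Define the list

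$$\Lambda_\sigma=\{p\in\{0,1\}^b:Q_\sigma(p)\ge e^{-\varepsilon'mn}/6\},\qquad\text{so that }|\Lambda_\sigma|\le6e^{\varepsilon'mn}.$$

Fix $A$ and $j$, and let the first phase consist of copies of $A$. Consider the event that the outputs spell $A_j$ although $A_j\notin\Lambda_\sigma$. With a blank second phase, this has probability at most $e^{-\varepsilon'mn}/6$. The valid stream differs in $mn$ positions, and the state and outputs are *jointly* private. So on the valid stream the event has probability at most $1/6$, and correctness gives

$$\Pr[A_j\in\Lambda_\sigma]\ge1/2.$$

This holds for every $j$, and the distribution of $\sigma$ does not depend on $j$. Thus, with probability at least $1/3$, the list contains $A_j$ for at least $R/4$ indices $j$. If we replace the first phase by blanks, the same event still has probability at least $e^{-\varepsilon'mR}/3$.

Now choose $A$ uniformly at random. After a blank first phase, $\sigma$ is independent of $A$. A union bound over sets of indices gives

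$$\frac{e^{-\varepsilon'mR}}3\le2^R\min\{1,\;6e^{\varepsilon'mn}2^{-b}\}^{R/4}.$$

If the minimum is 1, then $\varepsilon'mn\ge b\ln2-\ln6$. Otherwise, taking logarithms gives $\varepsilon'm(n+4)\ge b\ln2-9$. In both cases $\varepsilon'=\Omega(T/\log T)$. □
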